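# Two-Phase Approximate Linear Programming with Polynomial Bases Can Be Unstable for All State-Relevance Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

De Farias and Van Roy showed that average-cost approximate linear programming can destabilize a queue. They proposed a second phase, in which state-relevance weights and an average-cost estimate are tuned to improve the policy. We show that in some queueing networks no such tuning succeeds.

Our first example is a pair of queues in tandem under sufficiently heavy load, with the slower and more expensive station downstream. Take the empty state as reference state and a polynomial basis of any degree at least two. Whenever the second-phase program is feasible, its solution does not depend on the weights, and every greedy policy is unstable. Yet the same basis contains a function whose greedy policy is asymptotically optimal in heavy traffic. For quadratic bases we prove a finite-buffer version, and a variant of the infinite-buffer example defeats every reference state.

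We then construct fork-join networks with $n+1$ stations in which, with the empty reference state, the failure occurs at any prescribed utilization above $1/(n+1)$. This threshold is exact for our family of networks.

## 1 Introduction

Approximate linear programming (ALP) [12, 2] addresses large dynamic programs by fitting a few basis functions to Bellman's inequalities and using the greedy policy. De Farias and Van Roy [1] exhibited a queue in which the usual average-cost ALP estimates the optimal cost accurately, but produces a policy whose cost diverges with the buffer size. They repaired the example with a *second-phase ALP*, whose parameters are state-relevance weights $c$ and an average-cost estimate $\lambda_2$. They suggested searching over $\lambda_2$ and updating $c$ iteratively, and asked whether the weights can be chosen automatically.

Any such method needs good parameters to exist. We show that they need not, even for simple networks and polynomial bases. Unless stated otherwise, the reference state is the empty state, as in the example of [1]. Our contributions are as follows.

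**A tandem queue in which all parameter choices fail.** We solve the second-phase ALP exactly for two heavily loaded queues in series, where the downstream station is slower and has the higher holding cost. The feasible region, when nonempty, has a pointwise greatest element, so the weights have no effect. With an infinite buffer this holds for every polynomial degree $k\ge2$ and every $\lambda_2$, and all greedy policies are unstable. With a large finite buffer $N$, a blocking penalty, a quadratic basis and $\lambda_2\geq 0$, all greedy policies cost $\Omega(N)$.

**Evidence that the algorithm is at fault.** In the finite example, the first phase estimates the optimal cost with vanishing relative error in heavy traffic, and the basis supports an asymptotically optimal policy. Discounted ALP also fails for all weights once the discount factor is close enough to one. In a two-mode version of the infinite example, no reference state helps.

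**Instability at light load.** For every $n\ge1$ and $\rho\in(1/(n+1),1)$, we construct a network of $n+1$ stations with batch processing, each utilized at most $\rho$, in which all parameter choices give unstable policies. Thus the algorithm with polynomial bases guarantees no fixed fraction of network capacity.

The closest earlier counterexample is that of [1], which concerns the first phase and is repaired by tuning. Petrik and Zilberstein [11] show that ALP constraints can force large approximation errors. Methods for choosing or adapting weights in the discounted case appear in [4, 10, 5]. Li et al. [5] prove convergence of a smoothed update and observe experimentally that weights matter less with small bases. Performance bounds for average-cost ALP and its variants are given in [3, 13].

Two ingredients come from the queueing literature. First, quadratic bases make Bellman's inequalities affine on each face of the state space and connect ALP to fluid models [9, 14]. Second, myopic policies for fluid value functions can starve a downstream station, and logarithmic safety stocks correct this [6, 7]. Theorem 3 below is a version of that known correction. Our contribution is to prove that ALP is forced to select a starving policy whatever its parameters, and to determine how much capacity this can cost.

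## 2 Stochastic Control Problems and the Two-Phase ALP

We consider a state space $\mathcal S\subseteq\mathbb Z_+^m$ containing the empty state $0$, a cost $g\geq0$, finitely many actions, and bounded jumps and rates. For an action $u$, let
$$(\mathcal L_uh)(x)=\sum_{x'}\mathrm{rate}_u(x,x')\,\big(h(x')-h(x)\big).$$
Setting $P_u=I+\mathcal L_u/\Lambda$ for large $\Lambda$ gives the discrete-time model of [1]. This only rescales $h$. A policy is *greedy* for $h$ if it minimizes $\mathcal L_uh$ in every state, with ties broken arbitrarily, possibly at random. It is *unstable* if, from the empty state, the number of jobs tends to infinity almost surely.

Let $\mathcal P_k$ be the space of functions that vanish at $0$ and agree on $\mathcal S\setminus\{0\}$ with a polynomial of degree at most $k$. The constant term is free, so $\mathcal P_k$ includes the basis function $1-1_0$ used in [1]. A *polynomial architecture of degree $k\geq2$* is a subspace $\mathcal H\subseteq\mathcal P_k$ containing all monomials of degrees one and two.

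The second-phase ALP is
$$\max_{h\in\mathcal H}\ c^Th\qquad\text{s.t.}\quad g(x)+(\mathcal L_uh)(x)\geq\lambda_2,\quad\forall x\neq0,\ \forall u. \tag{1}$$
Here $c>0$, and the functions in $\mathcal H$ are assumed $c$-summable. The first-phase ALP maximizes the right-hand side subject to these constraints at all states, including $0$. Its value is $\lambda_1$. In a finite irreducible model, $\lambda_1$ is at most the optimal average cost $\lambda^*$.

We use the standard drift criterion [8]. If $V,f\geq0$ and $\mathcal LV\leq C-f$ under some policy, then the long-run expected average of $f$ is at most $C$. If the chain is also irreducible and $f$ has finite sublevel sets, it has a stationary distribution $\pi$, and $\pi^Tf\le C$.

Our first lemma shows that terms of high degree are of no use when buffers are infinite.

**Lemma 1.** *Let $g$ grow at most linearly. Suppose that, for every rational $z$ in some nonempty open set, $sz$ is a state for arbitrarily large $s$. Suppose that the actions, jumps and rates are the same at all these states, and that the origin is interior to the convex hull of the mean increments $v_u$. Then every $h\in\mathcal P_k$ satisfying the constraints of (1) lies in $\mathcal P_2$.*

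**Proof:** Suppose the polynomial has leading homogeneous part $H$ of degree $j\geq3$. Divide the constraint at $sz$ by $s^{j-1}$ and let $s\to\infty$. This gives $v_u^T\nabla H(z)\geq0$ for every $u$, hence $\nabla H(z)=0$. Thus $\nabla H$ vanishes on an open set and $H=0$, a contradiction. $\square$

## 3 The second-phase ALP for a tandem queue

Fix $0<\ell<1<\nu$ and $\kappa>0$. Jobs arrive at rate $\rho=1-1/t$ and visit two stations in order. The state is $(w,y)$, where $w$ is the total number of jobs and $y$ is the number at station 2. Thus $0\leq y\leq w\leq N$, where $N$ is the buffer size.

The controller selects service rates $q_1\in\{\ell,\nu\}$ and $q_2\in\{\ell,1\}$. We set $q_i=0$ when station $i$ is empty. The transitions are
$$(w,y)\to\begin{cases}(w+1,y)&\text{at rate }\rho,\text{ if }w<N,\\ (w,y+1)&\text{at rate }q_1,\\ (w-1,y-1)&\text{at rate }q_2.\end{cases}$$
The cost is $g=w+\kappa y+tN\,1\{w=N\}$. The last term is a blocking penalty and is absent when $N=\infty$. Every policy gives an irreducible chain, as assumed in [1].

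Let $G=\max\{2,\ 1/(1-\ell),\ 1/(\nu-1)\}$. The following assumption holds throughout Sections 3 and 4.

**Assumption 1 (Heavy load).** *We have $t\geq\max\{5G,\,2\nu G,\,2\nu\kappa\}$ and $2t^2\leq N\leq\infty$.*

For real $\lambda$, define
$$\bar h_\lambda(w,y)=\frac t2w^2+aw+\frac\kappa2y(y-3),\qquad a=t\left(t-\tfrac12+2\kappa-\lambda\right),$$
and let $R(w,y)=t(w-\frac12)+a+\kappa(y-2)$. The three transitions change $\bar h_\lambda$ by $t(w+\frac12)+a$, by $\kappa(y-1)$ and by $-R(w,y)$, respectively. Hence, for $w<N$,
$$g+\mathcal L\bar h_\lambda-\lambda=\kappa q_1(y-1)+(1-q_2)R(w,y). \tag{2}$$
At $w=N$, the right-hand side has the additional term $N-(t-1)(t+2\kappa-\lambda)$, which is nonnegative if $\lambda\geq0$.

When $q_2=1$, expression (2) vanishes on the lines $y=1$ and $y=w$. The next lemma shows that six of these tight constraints bound every feasible quadratic.

**Lemma 2.** *Let $N<\infty$ and $d\in\mathcal P_2$. Suppose $\mathcal Ld\leq0$, for $q_2=1$ and every available $q_1$, at the states $(1,1)$, $(2,1)$, $(N-1,1)$ and $(N-1,N-1)$. Then:*

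*(a) either $d=0$, or $d(x)>0$ for all $x\neq0$;*

*(b) $(\mathcal Ld)(1,0)\geq0$ when $q_1=\nu$.*

**Proof:** Away from the empty state, write
$$d(w,y)=F(w)+b(w)(y-1)+\frac D2(y-1)(y-2).$$
Here $f(w)=F(w+1)-F(w)$ is affine with slope $A$, and $b$ is affine with slope $B$. Put $S(w)=f(w)/t-(A+B+D)$. For $2\leq w<N$, $y\geq1$ and $q_2=1$, expansion gives
$$\mathcal Ld=-S(w)+(q_1-1)b(w)+(y-1)\big((q_1-1)D-B/t\big). \tag{3}$$

Taking $y=1$ and $q_1\in\{\ell,\nu\}$ yields $|b(w)|\leq GS(w)$ at $w=2$ and $w=N-1$. We can therefore write
$$S(w)=\sigma(w-2)+\eta(N-1-w),\qquad b(w)=\sigma'(w-2)+\eta'(N-1-w),$$
with $\sigma,\eta\geq0$, $|\sigma'|\leq G\sigma$ and $|\eta'|\leq G\eta$. It follows that
$$A=t(\sigma-\eta),\qquad |B|\leq G(\sigma+\eta),\qquad |b(w)|\leq G(\sigma w+\eta N)\quad(1\leq w\leq N).$$

At $(N-1,N-1)$ we have $q_1=0$, and (3) gives $D+B/t\geq-(1+G)\sigma$. Since $|B|/t\leq(\sigma+\eta)/5$,
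$$E:=D+2G\sigma+\eta\geq0.$$
Substitute these bounds into $f(j)/t=S(j)+A+B+D$. Assumption 1 gives $t-3G-2\geq2$ and $t+G+2\leq N/10$, so
$$f(j)\geq t\,[\sigma(j+2)+\eta(0.9N-j)+E]. \tag{4}$$
Since $\rho\geq0.9$ and $N\ge200$, we obtain in particular
$$\rho f(1)\geq t\,[2\sigma+0.7N\eta+0.9E]. \tag{5}$$

The hypothesis at $(1,1)$ reads $F(1)\geq\rho f(1)$. Adding (4) for $j=1,\dots,w-1$ to (5), we get
$$F(w)\geq t\,[\tfrac12\sigma w(w+1)+0.4\,\eta Nw+0.9E],\qquad 1\leq w\leq N.$$
At every nonempty state, $|y-1|\leq w$ and $0\leq(y-1)(y-2)\leq w(w+1)$. Using $D\ge-2G\sigma-\eta$, we conclude that
$$d(w,y)\geq(t/2-2G)\,\sigma w(w+1)+(0.4t-G-1)\,\eta Nw+0.9tE.$$
All three coefficients are positive, so $d\geq0$. If $d$ vanishes at a nonempty state, then $\sigma=\eta=E=0$. In that case $b$, $D$ and $f$ vanish, so $d$ is constant on nonempty states and hence zero. This proves (a).

For (b), we have $D\leq E$, and so
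$$(\mathcal Ld)(1,0)=\rho(f(1)-B)+\nu(b(1)-D)\geq\rho f(1)-G(\sigma+\eta)-\nu G(\sigma+\eta N)-\nu E.$$
This is nonnegative by (5), because $G\leq t/5$ and $\nu G\leq t/2$. $\square$

**Theorem 1.** *Let $\mathcal H$ be a polynomial architecture. Suppose that either $N=\infty$, or $\mathcal H$ has degree two and $\lambda_2\geq0$. Then (1) is feasible if and only if*
$$\lambda_2\leq\bar\lambda:=t+2\kappa-\kappa(\nu+2)/t.$$
*In that case $\bar h_{\lambda_2}$ is the pointwise greatest feasible function, and hence the unique solution for every $c>0$. The first-phase ALP has value $\lambda_1=\rho(t+2\kappa)$ and unique solution $\bar h_{\lambda_1}$.*

**Proof:** The condition $\lambda_2\leq\bar\lambda$ is equivalent to $R(1,0)\geq\kappa\nu$. Since $R$ increases in both coordinates, (2) then shows that $\bar h_{\lambda_2}$ is feasible.

Conversely, let $h$ be feasible. If $N=\infty$, the mean increments in the interior are $(\rho-q_2,\,q_1-q_2)$. Their convex hull has the origin in its interior because $\ell<\rho<1$. Thus $h\in\mathcal P_2$ by Lemma 1.

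By (2), $d=\bar h_{\lambda_2}-h$ satisfies the hypotheses of Lemma 2. When $N=\infty$, it does so for every finite truncation level at least $2t^2$. Part (a) gives $h\leq\bar h_{\lambda_2}$. Part (b) gives, with $q_1=\nu$,
$$R(1,0)-\kappa\nu=(g+\mathcal L\bar h_{\lambda_2}-\lambda_2)(1,0)\geq(g+\mathcal Lh-\lambda_2)(1,0)\geq0.$$
Hence $\lambda_2\leq\bar\lambda$.

The first phase adds the constraint $\rho h(1,0)\geq\lambda$. We have $\rho\bar h_\lambda(1,0)-\lambda=R(0,0)$, which decreases in $\lambda$ and vanishes at $\lambda=\rho(t+2\kappa)$. There $R(1,0)=t\geq\kappa\nu$, so this value is feasible and optimal. Any optimal $h$ has $d(1,0)=0$, and Lemma 2(a) gives uniqueness. $\square$

## 4 Performance of the two-phase ALP: a counterexample

By (2), a greedy policy for $\bar h_\lambda$ slows station 1 as soon as station 2 holds two jobs, however long the upstream queue is. Define
$$\iota=\left(1+\nu+\frac{\nu^2}{1-\ell}\right)^{-1}.$$

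**Theorem 2.** *Suppose $\iota>1/t$. Consider any stationary policy that uses $q_1=\ell$ whenever $2\leq y<w$. This includes every greedy policy for the solutions in Theorem 1.*

*(a) If $N<\infty$, the buffer is full with stationary probability at least $(\iota-1/t)/\rho$. The holding cost alone is therefore at least $N(\iota-1/t)/\rho$.*

*(b) If $N=\infty$, then $\liminf_{\tau\to\infty}w(\tau)/\tau\geq\iota-1/t$ almost surely.*

**Proof:** Let $p=\iota/(1-\ell)$ and $p_0=(1-\iota)/\nu$. Both lie in $(0,1)$, and $p_0=\iota+\nu p$. Define $W=w$ if $y=0$, and $W=w-p_0-p(y-1)$ otherwise.

Every service completion decreases $W$, so the drift of $W$ is smallest at the largest permitted rates. For $w<N$, this gives the lower bounds
$$\rho-\nu p_0\quad(y=0),\qquad \rho-\nu p-(1-p_0)\quad(y=1),\qquad \rho-\ell p-(1-p)\quad(y\geq2).$$
Each equals $\iota-1/t$. Hence $\mathcal LW\geq\iota-1/t-\rho\,1\{w=N\}$, and taking stationary expectations proves (a).

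For (b), note that $W\leq w$. The martingale part of $W$ is $o(\tau)$ almost surely, since its jumps and rates are bounded. $\square$

The basis is capable of much more. Let $Y=\lceil2\log_\nu t\rceil$ and $K=Y+G$. Since $\ln\nu\geq1/(G+1)$, we have $K\leq(G+1)(2\ln t+1)\leq t^2$. The following argument uses the logarithmic safety stock and corrected workload of Meyn [6, 7].

**Theorem 3.** *The greedy policy for the quadratic $Yw+\frac12y^2-Yy$ has average cost at most*
$$\frac{t+K}{\rho\,(1-K/(2t^2))}+\kappa K.$$
*For fixed $\ell,\nu,\kappa$, this is $t+O(\log t)$. In particular, $t-1\leq\lambda_1\leq\lambda^*\leq t+O(\log t)$, uniformly over finite $N\geq2t^2$.*

**Proof:** At nonempty stations, the greedy policy uses $q_2=1$, and uses $q_1=\nu$ exactly when $y<Y$. Put $\theta=\nu^{-y}$ and $X=w+\theta/(\nu-1)$. The three transitions change $X$ by $1$, $-\theta/\nu$ and $-(1-\theta)$. For $w<N$,
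$$\mathcal LX=-1/t+\zeta,\qquad\zeta=\theta(1-q_1/\nu)\geq0,$$
and the rate-weighted sum of squared increments is at most $2$.

If $\zeta>0$, there are two cases. Either $w=y<Y$, and then $X\leq K$. Or $y\geq Y$, and then $\zeta\leq t^{-2}$. In both cases $(X-K)\zeta\leq w/t^2$. Accounting for the missing arrival at $w=N$, the function $V=\frac12(X-K)^2$ satisfies
$$\mathcal LV\leq1+K/t-\rho w/t-\rho(N-K)1\{w=N\}.$$
The drift criterion gives
$$\mathrm Ew+t(N-K)\,\pi(w=N)\leq(t+K)/\rho,$$
with the boundary terms omitted if $N=\infty$. Since $N\geq 2t^2$, this bounds the cost other than $\kappa y$ by the first term in the theorem.

Finally, flow balance gives $\pi(y=j+1)\leq\ell\,\pi(y=j)$ for $j\geq Y$. Hence $\mathrm Ey\leq Y+\ell/(1-\ell)\leq K$. $\square$

**Example 1.** *Let $\ell=1/2$, $\nu=3/2$, $\kappa=1$ and $\rho=0.9$, with a quadratic basis and any finite $N\geq200$. The first phase returns $\lambda_1=10.8$, and the basis supports a policy of cost below $43$. For every $c>0$ and every feasible $\lambda_2\geq0$, every greedy policy from the second phase costs at least $N/21$.*

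In this example the iterative scheme suggested in [1], with a fixed tie-breaking rule, converges after one update. Its limiting weights equal the stationary distribution of the policy that they generate. Convergence to such weights therefore does not imply good performance.

We next consider two other possible remedies. The first is the discounted ALP [2]. With discount rate $\epsilon$, it maximizes $c^TJ$ over $J\in\mathcal H+\mathbb R$, subject to $g+\mathcal L_uJ\geq\epsilon J$ at all states and actions.

**Corollary 1.** *Let $N<\infty$ and $\iota>1/t$, and let $\mathcal H$ have degree two. There is $\epsilon_0>0$, which may depend on $N$ but not on $c$, such that Theorem 2(a) applies to every greedy policy from the discounted ALP with $0<\epsilon<\epsilon_0$.*

**Proof:** Normalize $c$ to sum to one and write $J=\lambda/\epsilon+h$. The program maximizes $\lambda+\epsilon c^Th$ subject to $g+\mathcal L_uh\geq\lambda+\epsilon h$. The pair $(\lambda_1-\epsilon\max\bar h_{\lambda_1},\,\bar h_{\lambda_1})$ is feasible, so the value is at least $\lambda_1-O(\epsilon)$, uniformly in $c$.

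Take any sequence of solutions with $\epsilon\to0$ and arbitrary weights. If it were unbounded, normalization would give a nonzero limit $(\lambda,h)$ with $\mathcal L_uh\geq\lambda\geq0$ and $h(0)=0$. This is impossible in a finite irreducible chain. Thus the sequence is bounded, and each limit point solves the first-phase ALP.

It follows that $h\to\bar h_{\lambda_1}$, uniformly in $c$. For $2\le y<w$ we have $\bar h_{\lambda_1}(w,y+1)-\bar h_{\lambda_1}(w,y)\geq\kappa$. For small $\epsilon$, every greedy policy therefore uses $q_1=\ell$ at these states. $\square$

The second remedy is to move the reference state, that is, to require $h(z)=0$ and omit the constraints at $z$ instead of those at $0$. A small change to the model defeats every $z$.

Take two copies of the infinite-buffer system that share the empty state. Each busy period selects one copy with probability $1/2$. Let the architecture consist of all functions that vanish at $z$ and, away from $0$ and $z$, agree on each copy with a separate polynomial of degree at most $k$, where $k\geq2$. The policy of Theorem 3 is still greedy for one of these functions.

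**Corollary 2.** *Suppose $\iota>1/t$ in this two-mode system. For every reference state $z$, every $c>0$ and every $\lambda_2$, every greedy policy for an optimal second-phase solution is unstable.*

**Proof:** Let $h$ be optimal, and choose a copy whose nonempty states do not include $z$. On that copy, $h-h(0)$ is feasible for (1). By Theorem 1, replacing $h$ there by $h(0)+\bar h_{\lambda_2}$ can only increase it.

The replacement satisfies the constraints in that copy and leaves those in the other copy unchanged. It can only increase the slack at $0$. By optimality, it must equal $h$. Theorem 2(b) now shows that a busy period in this copy is infinite with positive probability. The chain is irreducible and transient, so the number of jobs tends to infinity. $\square$

## 5 Instability at light load

We now consider a fork-join network with $n$ feeders and one assembler, all with infinite buffers. Each station may be switched on or off.

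- Orders arrive in lots of $M$, at rate $\rho/M$, where $0<\rho<1$. Each order sends one part to every feeder.
- Feeder $i$ needs $m_i$ waiting parts to work, and completes a batch of $m_i$ parts at rate $\nu/m_i$.
- The assembler needs one finished part of each type, and completes an order at rate $1$.

The assembler has utilization $\rho$, and each feeder has utilization $\rho/\nu$. Write $\delta=1-\rho$, $\gamma=\nu-1$, $L=\prod_im_i$ and $m=\min_im_i$.

**Assumption 2 (Batch sizes).** *We have $0<\gamma\leq1$. The $m_i$ are pairwise coprime, with $m\geq\max\{2/\gamma,\,3n+1\}$. The lot size $M$ is a multiple of $L$, with $\rho M\geq16L/\gamma$.*

The state is $x=(w,y_1,\dots,y_n)$, where $w$ counts outstanding orders and $y_i$ counts finished parts of type $i$. Thus $0\leq y_i\leq w$ and $y_i\equiv w\pmod{m_i}$. The cost is $g=w+\sum_iy_i$. Let $u_0,u_1,\dots,u_n\in\{0,1\}$ indicate which stations work, with index $0$ for the assembler. Let $e_0,\dots,e_n$ be the unit vectors and $e$ their sum. Only the state $e$ leads to $0$.

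Every polynomial architecture supports a policy of finite cost. The greedy policy for $(n+1)w-\sum_iy_i$ runs every station that can work. Under it, the assembler is starved only if $w=w-y_i$ for some $i$. Hence $V=w^2+\sum_i(w-y_i)^2/(\nu-\rho)$ satisfies $\mathcal LV\leq C-2\delta w$ for a constant $C$.

The following lemma takes the place of Lemma 2.

**Lemma 3.** *Let Assumption 2 hold and $d\in\mathcal P_2$. Suppose $(\mathcal L_ud)(x)\leq0$ for every available action with $u_0=1$ and $u_i(y_i-1)=0$ for all $i\geq1$. Then $d(x)\geq d(e)\geq0$ for all $x\neq0$.*

**Proof:** On nonempty states, write $d(e+z)=d(e)+p^Tz+\frac12z^TQz$, with $Q$ symmetric. For $z\neq0$ and $u_0=1$,
$$(\mathcal L_ud)(e+z)=v^T(p+Qz)+\frac12\Big(\rho MQ_{00}+e^TQe+\sum_{i\geq1}\nu u_im_iQ_{ii}\Big), \tag{6}$$
where $v_0=-\delta$ and $v_i=\nu u_i-1$. This is affine in $u$, so the hypothesis extends to $u_i\in[0,1]$ for available feeders with $y_i=1$.

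We first derive three properties of $Q$. Let $\mathcal C=\{z:0\leq z_i\leq z_0\ \forall i\}$. For nonzero integer $z\in\mathcal C$, apply (6) at the states $e+sLz$, with integer $s\to\infty$. This gives
$$v^TQz\leq0\quad\text{if }v_0=-\delta,\ \ v_i\in[-1,\gamma],\ \text{ and }v_i=-1\text{ whenever }z_i>0\quad(i\geq1). \tag{7}$$
Scaling and continuity extend (7) to all $z\in\mathcal C$.

Put $A=Q_{00}$. Taking $z=e_0$ and $v_i=\gamma\,\mathrm{sign}\,Q_{0i}$ gives $\gamma\sum_{i\geq1}|Q_{0i}|\leq\delta A$. Therefore
$$A\geq0,\qquad\|Qe_0\|_1\leq2A/\gamma. \tag{8}$$

Next take $z=e_0+e_j$, $v_j=-1$, and $v_i=\gamma\,\mathrm{sign}\,Q_{ij}$ for $i\neq0,j$. Both $|v^TQe_0|$ and $(\delta+\gamma)|Q_{0j}|$ are at most $2A/\gamma$. Hence, for $j\ge1$,
$$r_j:=Q_{jj}+4A/\gamma\ \geq\ \gamma\sum_{0\le i\le n,\ i\neq j}|Q_{ij}|. \tag{9}$$

Finally, from any $z\in\mathcal C$, follow the path $z_0(\tau)=z_0-\delta\tau$, $z_i(\tau)=(z_i-\tau)^+$ to the origin. The path stays in $\mathcal C$, and by (7) the quadratic form does not increase along it. Hence
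$$z^TQz\geq0\qquad\forall z\in\mathcal C. \tag{10}$$

Now fix a state $x=e+z$ other than $0$ and $e$. Then $z_0\geq1$ and $-1\leq z_i\leq z_0$. Let $T=z_0/\delta$ and $J=\{j:z_j=-1\}$. If $j\in J$, then $m_j$ divides $w$, so $T\geq m_j-1\geq1/\gamma$. It follows that $u_i=(1-z_i/T)/\nu$ lies in $[0,1]$ for each $i\ge1$.

This action has $v=-z/T$. Applying (6) at the state $e+Le_0$ bounds $p^Tz$ from below. Since $e^TQe\geq0$, we obtain
$$2\big(d(x)-d(e)\big)\geq z^TQz-2Lz^TQe_0+T\rho MA+\sum_{j\geq1}m_j(T-z_j)Q_{jj}. \tag{11}$$

We bound the terms in turn. The vector $z+\sum_{j\in J}e_j$ lies in $\mathcal C$, so (10) and (9) give
$$z^TQz\geq\sum_{j\in J}\Big(Q_{jj}-2T\sum_{i\neq j}|Q_{ij}|\Big)\geq-\frac{4nA}\gamma-\frac{2T}\gamma\sum_{j\in J}r_j.$$
By (8), $|2Lz^TQe_0|\leq4LTA/\gamma$. Since $r_j\geq0$ and $0\leq T-z_j\leq2T$,
$$\sum_{j\geq1}m_j(T-z_j)Q_{jj}\geq T\sum_{j\in J}m_jr_j-\frac{8TA}\gamma\sum_{j\geq1}m_j.$$
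We have $m_j\geq2/\gamma$, $n\leq L$ and $\sum_jm_j\leq L$. The right-hand side of (11) is therefore at least $TA(\rho M-16L/\gamma)\geq0$.

It remains to consider $d(e)$. The hypothesis at $e$ gives $d(e)\geq\frac\rho M\big(d(e+Me_0)-d(e)\big)\geq0$. $\square$

**Theorem 4.** *Let Assumption 2 hold, and let $\mathcal H$ be a polynomial architecture of any degree. For every $\lambda_2$ at which (1) is feasible, its solution is unique and independent of $c>0$. Moreover:*

*(a) if $\rho\,(1-3/m)^n(1+n/\nu)>1$, every greedy policy is unstable;*

*(b) if $\rho\,(1+n/\nu)<1$, the greedy policy that breaks ties in favor of working has finite average cost.*

**Proof:** Define
$$\bar h=\frac{w^2}{2\delta}+aw+\frac12\sum_iy_i(y_i-2-m_i),\qquad\delta a=\frac{\rho M+1}{2\delta}+\frac12\sum_i(m_i+3)-\lambda_2.$$
Let $R(x)=\bar h(x)-\bar h(x-e)$, evaluated as a polynomial. Direct calculation gives
$$g+\mathcal L_u\bar h-\lambda_2=\nu\sum_{i\geq1}u_i(y_i-1)+(1-u_0)R(x), \tag{12}$$
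$$R(x)=R(e)+\frac{w-1}\delta+\sum_i(y_i-1).$$

Let $h$ be feasible. The mean increments $(\rho-u_0,\ \nu u_1-u_0,\dots,\nu u_n-u_0)$ are an invertible affine function of $u$. They vanish at the interior point $u_0=\rho$, $u_i=\rho/\nu$ of the unit cube. By Lemma 1, $h\in\mathcal P_2$. By (12), Lemma 3 applies to $d=\bar h-h$, so $h\leq\bar h$.

At the state $e$ with all stations off, Lemma 3 gives $\mathcal Ld\geq0$. Feasibility of $h$ then implies $R(e)\geq0$. Thus (12) is nonnegative whenever all $y_i\geq1$. At any other nonempty state, $u_0=0$ and $w\geq m$, so (12) is at least $m-1-(1+\nu)n\geq0$. Hence $\bar h$ is feasible, and it is the unique solution for every $c>0$.

To prove (a), give each station an independent sequence of exponential work requirements, consumed while the station is on. Start from the empty state. Call the period during which exactly $k$ orders have been completed *stage $k$*.

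By (12), a greedy policy runs feeder $i$ only if $y_i\leq1$. While that feeder has completed exactly $b$ batches, $y_i=bm_i-k$. For $b\geq1$, all work on batch $b+1$ therefore takes place in stages $bm_i-1$ and $bm_i$. The latter stage cannot end until the batch is finished.

The Chinese remainder theorem gives two counts of residues $k$ modulo $L$.

- There are $\prod_j(m_j-2)$ residues with $k\not\equiv-1,0\pmod{m_j}$ for every $j$. Each such stage contains one full assembly time, of mean $1$.
- For each $i$, there are $\prod_{j\neq i}(m_j-3)$ residues with $k\equiv0\pmod{m_i}$ and $k\not\equiv-1,0,1\pmod{m_j}$ for every $j\neq i$. Each such pair of stages $k-1,k$ contains one full batch time, of mean $m_i/\nu$.

All these stages and pairs are disjoint, and they are specified deterministically. By the strong law of large numbers, the time per completed order is asymptotically at least
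$$\frac1L\Big(\prod_j(m_j-2)+\sum_i\frac{m_i}\nu\prod_{j\neq i}(m_j-3)\Big)\geq(1-3/m)^n(1+n/\nu).$$
This exceeds $1/\rho$, so the backlog grows linearly almost surely.

To prove (b), note that the stated policy runs the assembler whenever it can, since then $R(x)\geq0$. At every other nonempty state it runs a feeder with $y_i=0$. The total work $Z=w+\sum_i(w-y_i)/\nu$ therefore has drift at most $\rho(1+n/\nu)-1<0$ away from $0$. The drift criterion applied to $Z^2$ gives finite average cost. $\square$

**Corollary 3.** *Fix $n\geq1$ and $\rho\in(0,1)$. The family defined by Assumption 2 contains a network in which every greedy policy from (1) is unstable, for all polynomial architectures and all feasible parameters, if and only if $\rho>1/(n+1)$.*

**Proof:** If $\rho>1/(n+1)$, choose $\nu$ close to $1$, then large distinct primes $m_i$, and then $M$. Theorem 4(a) applies. If $\rho\leq1/(n+1)$, Theorem 4(b) applies to every network in the family. Feasible values of $\lambda_2$ always exist, since $R(e)\geq0$ for all sufficiently small $\lambda_2$. $\square$

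## 6 Conclusions

State-relevance weights choose among competing feasible approximations. In our examples one feasible approximation dominates all others, and its greedy policies starve a station. Even an ideal procedure for selecting $c$ and $\lambda_2$ therefore cannot give the two-phase ALP with polynomial bases a general stability guarantee. This remains true when the basis supports a nearly optimal policy (Section 4), and also when every station is lightly utilized (Section 5).

A general guarantee must change something other than these parameters. Our results do not cover the cost-shaping LP [3], smoothed non-greedy policies, or bases containing the exponential functions used in [14]. With finite buffers, they do not cover degrees above two or negative $\lambda_2$. It remains open whether a small, explicit addition to the quadratic basis makes the two-phase ALP stabilizing for a broad class of networks.
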